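# The Worst-Case Throughput Attainable after Clique-LP based Link Fixing Is $n^{-1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A hybrid approach to wireless scheduling solves an LP relaxation of the Maximum Weighted Independent Set (MWIS) problem, fixes the links whose values are 0 or 1, and leaves the other links to a second algorithm. With edge constraints, fixing costs no throughput. We ask how much it costs with the tighter clique constraints, if the second algorithm is the best possible. We consider arbitrary conflict graphs on $n$ links, independent Bernoulli arrivals, concave increasing queue-based weights, and an LP solved exactly in every slot. We construct networks that are unstable at an $O(\log^3 n/\sqrt n)$ fraction of capacity, whichever LP optimum is used and however the other links are scheduled. Conversely, a simple centralized rule attains an $\Omega(1/\sqrt{n\log n})$ fraction on every network, although fixing can leave only an $O(\log^2 n/n)$ fraction of the maximum weight in a single slot. Finally, for linear weights, we show that full throughput is recovered if the LP keeps a slowly growing quadratic penalty and its solution supplies the weights for an exact MWIS on the other links.**

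## I. Introduction

Links of a wireless network that interfere with each other cannot be active together, so a schedule is an independent set of a conflict graph. Serving an MWIS with queue lengths as weights is throughput optimal [1], but it is computationally hard. Random access algorithms such as Q-CSMA [2] avoid this computation at the price of long delays.

Singh, Nedić and Srikant [3] proposed a combination of the two approaches. An LP relaxation of the MWIS problem is solved by adding a quadratic penalty and driving its coefficient $\epsilon$ towards zero. Links with value 1 are switched on, links with value 0 are switched off, and Q-CSMA runs on the rest. We call this fixing of links *pinning*. For the relaxation with edge constraints, pinning is justified by the *persistency* theorem of Nemhauser and Trotter [4]: some MWIS agrees with all the integral values. Since this relaxation often pins very few links, the authors in [3] also use the clique relaxation, with good results in simulation.

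The clique relaxation is not persistent. In fact, it was shown in [5] that, within a broad class of LP formulations, only the edge relaxation and the exact formulation are persistent on all graphs. Graphs whose clique relaxation has a weaker form of persistency were studied in [6]. These results concern one optimization problem at a time. They do not determine throughput, because a link that is wrongly switched off builds up a queue and thereby changes the next LP.

The standard throughput guarantee for an imperfect scheduler is that a fraction $\gamma$ of the maximum weight in every slot yields a fraction $\gamma$ of the capacity region [7]. For pinning followed by an exact MWIS, this gives the reciprocal of the imperfection ratio of [8]. As a worst-case guarantee for $n$ links, it cannot exceed $O(\log^2 n/n)$ (Remark 3.1). For greedy scheduling, the theory of local pooling [9], [10] goes beyond such per-slot bounds. We know of no corresponding result for pinning. We therefore ask what fraction of the capacity region can still be reached after pinning, if everything else is done optimally.

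### A. Our Contribution

Our results hold in the model of Section II, in which the LP is solved in every slot with the current weights.

1) We construct $n$-link networks on which every policy that obeys the pins of the clique relaxation is unstable at an $O(\log^3 n/\sqrt n)$ fraction of capacity (Theorem 4.1). The policy may know the arrival rates, use unlimited computation, and choose among tied LP optima. Thus the throughput optimality under time scale separation that is stated in [3], and that rests there on persistency, does not extend to the clique relaxation on general graphs.

2) We give a centralized rule that obeys the pins, needs no knowledge of the arrival rates, and attains a fraction $1/(5\sqrt{n\lceil\log_2 n\rceil})$ on every network (Theorem 4.2). Hence the exponent $1/2$ is exact. The guarantee exceeds the best worst-case guarantee available from per-slot approximation by a factor $n^{1/2-o(1)}$.

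3) For linear weights, we show that the loss depends on the penalty. The instability persists for $\epsilon\le 1/(2n)$. For $\epsilon>n^2$, a suitable MWIS on the unpinned links attains every fraction below $1-n^2/\epsilon$. With a slowly growing $\epsilon$, it is throughput optimal (Theorem 4.3).

## II. Wireless Scheduling with Pinned Links

### A. Network Model

The conflict graph $G=(\mathcal V,\mathcal E)$ has $n\ge2$ nodes, one for each link. A schedule is an independent set, which we identify with its incidence vector. The convex hull $\Lambda$ of the schedules is the closed capacity region. For a vector $w$ and a set $S$ we write $w(S)=\sum_{i\in S}w_i$.

Arrivals $a_i(t)$ are Bernoulli with mean $\lambda_i$, independent across nodes and slots. After the queue lengths $q(t)$ are observed, a schedule $x(t)$ is chosen, and

$$q(t+1)=[q(t)-x(t)]_+ + a(t+1). \tag{1}$$

Node $i$ has weight $w_i(t)=f(q_i(t))$. A *weight function* $f$ is concave, strictly increasing and unbounded on $[0,\infty)$, with $f(0)=0$. Examples are $f(q)=q$ and the function $\log(1+q)/\log(e+\log(1+q))$ used in [3].

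We call the system *stable* if there is a finite set of queue vectors that, after any history, is reached in finite expected time. For Markov policies this is the usual positive recurrence requirement. A policy is *throughput optimal* if it is stable for all $\lambda\in\rho\Lambda$ and all $\rho<1$.

### B. Problem Formulation

The edge and clique relaxations are

$$P_{\rm edge}=\{y\in[0,1]^n: y_i+y_j\le1 \text{ for all }(i,j)\in\mathcal E\},$$
$$P_{\rm clq}=\{y\in[0,1]^n: y(K)\le1\text{ for all cliques }K\}.$$

More generally, a *relaxation* is a compact convex set $P$ with $\Lambda\subseteq P\subseteq P_{\rm edge}$ such that $0\le y'\le y\in P$ implies $y'\in P$.

A schedule $x$ *respects* $y$ if $x_i=y_i$ whenever $y_i\in\{0,1\}$. A *$P$-pinned policy* chooses, in every slot, a maximizer $y(t)$ of $w(t)\cdot y$ over $P$ and a schedule $x(t)$ that respects it. Both choices may depend on $\lambda$, on the history, and on randomness independent of future arrivals. This includes drawing the unpinned nodes from the stationary distribution of Q-CSMA.

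For a given $f$, let $\rho^*(G)$ be the supremum of those $\rho\in[0,1]$ for which each $\lambda\in\rho\Lambda$ is stabilized by some $P_{\rm clq}$-pinned policy. We seek the smallest value of $\rho^*(G)$ over graphs with $n$ nodes.

## III. LP-based Scheduling Algorithms

### A. What Pinning Allows

Let $y$ belong to a relaxation. If $y_i=1$, then all neighbors of $i$ have value 0. Therefore any independent subset of the support of $y$ becomes a schedule that respects $y$ once the nodes of value 1 are added.

*Remark 3.1:* Even the best such schedule can be poor. For large $h$, there is a graph $H$ on $h$ nodes whose cliques and independent sets have at most $s=\lceil2\log_2h\rceil$ nodes [11]. Join $H$ completely to an independent set of $\lceil h/s\rceil-1$ nodes, and give every node weight 1. The clique LP of $H$ has value $\nu\ge h/s$. If the largest value of $y$ on the independent set is $\theta$, the objective is at most $\theta(\lceil h/s\rceil-1)+(1-\theta)\nu$. Hence every optimum has $\theta=0$. A schedule that respects it has at most $s$ nodes, which is an $O(\log^2n/n)$ fraction of the maximum.

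### B. A Rule Based on the Size of the Support

Let $\pi$ maximize $\sum_i\log\pi_i$ over $\Lambda$. This is the proportionally fair rate vector [12]. Its entries are positive, and its first-order optimality condition is

$$\sum_i\sigma_i/\pi_i\le n\quad\text{for all }\sigma\in\Lambda. \tag{2}$$

Fix a distribution on schedules with mean $\pi$. Set $\ell=\lceil\log_2n\rceil$ and $m=\frac12\sqrt{n/\ell}$.

**Algorithm SUPPORT (in time slot $t$)**

1. Take any maximizer $y$ of $w(t)\cdot y$ over $P$, and let $S=\{i:y_i>0,\ q_i(t)>0\}$.
2. If $|S|\ge m$, draw a fresh schedule $I$ from the fixed distribution and select $I\cap S$.
3. If $0<|S|<m$, select one node of $S$ with the longest queue.
4. Serve the selected nodes and all nodes with $y_i=1$.

*Remark 3.2:* The distribution depends only on $G$ and is computed once. We do not claim that this takes polynomial time.

### C. A Rule That Keeps the Penalty

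For a compact convex set $\mathcal K$ and $b>0$, define

$$\Psi_{\mathcal K,b}(q)=\max_{\zeta\in\mathcal K}\Big\{q\cdot\zeta-\frac b2\|\zeta\|_2^2\Big\}. \tag{3}$$

If $\zeta$ is the maximizer at $q$, then

$$\Psi_{\mathcal K,b}(q+\Delta)\le\Psi_{\mathcal K,b}(q)+\zeta\cdot\Delta+\frac{\|\Delta\|_2^2}{2b}. \tag{4}$$

This is the standard smoothing inequality [13]. Indeed, by strong concavity, the objective in (3) at $\zeta'$ is at most $\Psi_{\mathcal K,b}(q)-\frac b2\|\zeta'-\zeta\|_2^2$. Adding $\Delta\cdot\zeta'$ and maximizing over $\zeta'$ gives (4).

With $\mathcal K=P$ and $b=\epsilon$, (3) is the penalized problem of [3] for linear weights. We denote its maximizer by $y^\epsilon(q)$. Note that $y_i^\epsilon(q)=0$ whenever $q_i=0$.

**Algorithm PENALTY($\epsilon$) (in time slot $t$)**

1. Compute $y=y^\epsilon(q(t))$.
2. Among the schedules $x$ that respect $y$, serve one that maximizes $y\cdot x$.

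The weights in the second step are the values $y_i$, and not the queue lengths.

## IV. Analysis of the Algorithms

### A. A Limit on All Clique-Pinned Policies

*Theorem 4.1:* There is an absolute constant $C$ such that, for every sufficiently large $n$, some $n$-node graph and some
$$\lambda\in\frac{C\log^3n}{\sqrt n}\,\Lambda$$
have the following properties.

1) For every weight function, every $P_{\rm clq}$-pinned policy and every initial state, $\|q(t)\|_1\to\infty$ almost surely. Moreover, $\liminf_t\|q(t)\|_1/t>0$ with positive probability.

2) The same conclusions hold for every policy whose schedules respect $y^\epsilon(q(t))$, where $P=P_{\rm clq}$ and $0<\epsilon\le1/(2n)$.

*Proof:* See the Appendix. ■

*Remark 4.1:* Up to logarithmic factors, the graph consists of $\sqrt n$ blocks of $\sqrt n$ nodes. Each block has a large LP value but only small independent sets. There are schedules that serve one node from every block. However, once the queues are long, the LP is supported only on the blocks of largest value. The total service is then too small for a policy to reshape the queues in its favor. Ties need separate care, because an optimum spread over many tied blocks would allow a large schedule. The construction includes auxiliary nodes whose random arrivals break such ties.

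### B. Throughput of Algorithm SUPPORT

*Theorem 4.2:* For every graph, every relaxation $P$ and every weight function, Algorithm SUPPORT is stable for all $\lambda\in\rho\Lambda$, where $\rho=1/(5\sqrt{n\ell})$.

*Proof:* Write $\lambda=\rho\sigma$ with $\sigma\in\Lambda$. Let $\delta=1-\rho(4\sqrt{n\ell}+1)$, which is positive, and let $b=n/\delta$. For $c=1,\dots,\ell$, let $\mathcal V_c=\{i:2^{-c}<\sigma_i\le2^{1-c}\}$. Define

$$\mathcal K=\{\zeta\in[0,1]^n:\zeta(\mathcal V_c)\le2^{c+1}m\text{ for all }c\}.$$

Nodes in none of the classes have $\sigma_i\le1/n$. Hence

$$\sigma\cdot\zeta\le4m\ell+1\quad\text{for all }\zeta\in\mathcal K. \tag{5}$$

We use the nonnegative Lyapunov function

$$\Phi(q)=\sum_i\frac{q_i}{m\pi_i}+\Psi_{\mathcal K,b}(q).$$

Let $\zeta$ be the maximizer in (3) at the current state $q$, and put $g_i=1/(m\pi_i)+\zeta_i$. By (2) and (5),

$$g\cdot\lambda\le\rho\,(n/m+4m\ell+1)=1-\delta.$$

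Let $D$ be the set of nonempty queues served in this slot. Each queue changes by at most 1, so (4) gives

$$\mathbb E[\Phi(q(t+1))-\Phi(q)]\le1-\frac\delta2-\mathbb E[g(D)]. \tag{6}$$

Here the expectations are conditional on the history and on $y$. We show that $\mathbb E[g(D)]\ge1$ whenever $f(\|q\|_\infty)\ge mf(2b)$. This condition excludes only finitely many states.

If $|S|\ge m$, each $i\in S$ is served with probability at least $\pi_i$. Thus $\mathbb E[g(D)]\ge|S|/m\ge1$.

Suppose that $|S|<m$. Since $q\ne0$, the LP value is positive and $S$ is nonempty. Let $v$ be the selected node. Optimality of $y$ gives

$$\max\{f(\|q\|_\infty),\,w\cdot\sigma\}\le w\cdot y\le w(S)<mw_v. \tag{7}$$

In particular, $q_v>2b$. We claim that $\zeta_v=1$, which implies $g(D)\ge g_v\ge1$.

Assume instead that $\zeta_v<1$. The partial derivative $q_v-b\zeta_v$ of the objective in (3) is positive. So $v$ lies in a class $\mathcal V_c$ whose constraint is tight. At least $2^{c+1}m$ nodes $i\in\mathcal V_c$ therefore have $\zeta_i>0$. Moving mass from such a node to $v$ cannot increase the objective, so

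$$q_i\ge q_i-b\zeta_i\ge q_v-b\zeta_v\ge q_v/2.$$

Concavity of $f$ yields $w_i\ge w_v/2$. Summing over these nodes,

$$w\cdot\sigma\ge2^{c+1}m\cdot2^{-c}\cdot w_v/2=mw_v,$$

which contradicts (7).

Thus the drift in (6) is at most $-\delta/2$ outside a finite set. By optional stopping, that set is reached from $q$ in expected time at most $2\Phi(q)/\delta$. ■

The two theorems answer our question up to logarithmic factors.

*Corollary 4.1:* For every weight function and all sufficiently large $n$,

$$\frac1{5\sqrt{n\lceil\log_2n\rceil}}\le\min_{G:\,|\mathcal V|=n}\rho^*(G)\le\frac{C\log^3n}{\sqrt n}.$$

### C. Throughput of Algorithm PENALTY

Scheduling by the gradient of a potential is a known principle, developed for example in the $h$-MaxWeight policies of [14]. What we add here is that the gradient of the penalized LP value is the very vector used for pinning. The pins therefore do not obstruct gradient scheduling.

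*Theorem 4.3:* Let $P$ be any relaxation of any graph, and let $\lambda\in\rho\Lambda$.

1) For fixed $\epsilon$, Algorithm PENALTY($\epsilon$) is stable if $\rho<1-n^2/\epsilon$.

2) With $\epsilon=\log(2+\|q(t)\|_\infty)$ in slot $t$, it is stable for every $\rho<1$.

*Proof:* By Section III-A, the chosen $x$ maximizes $y\cdot x$ over all schedules. Hence $y\cdot\lambda\le\rho\,y\cdot x$ and $y\cdot x\ge\|y\|_1/n$. Testing a unit vector in (3) shows that

$$\|q\|_\infty\|y\|_1\ge q\cdot y\ge\|q\|_\infty-\epsilon/2.$$

So $\|y\|_1\ge1/2$ when $\|q\|_\infty\ge\epsilon$. Since $y$ vanishes on empty queues, (4) bounds the drift of $\Psi_{P,\epsilon}$ at such states by

$$y\cdot(\lambda-x)+\frac n{2\epsilon}\le-\frac{1-\rho}{2n}+\frac n{2\epsilon}.$$

This proves Part 1.

For Part 2, use the Lyapunov function $\Psi_{P,\epsilon(q)}(q)$. Changing $\epsilon$ to $\epsilon'$ changes (3) by at most $n|\epsilon-\epsilon'|/2$. In one slot, $|\epsilon-\epsilon'|\le1/(1+\|q\|_\infty)$. The drift is thus at most $-(1-\rho)/(2n)+o(1)$ as $\|q\|_\infty\to\infty$. ■

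## V. Conclusion

Tightening a relaxation can make it a much worse guide for fixing links. Pinning by the edge relaxation preserves the capacity region. Pinning by the exact clique relaxation leaves an $n^{-1/2+o(1)}$ fraction of it in the worst case, when the other links are scheduled optimally. For linear weights, the loss can be removed by keeping a growing penalty and reweighting the remaining MWIS problem.

Our unstable networks are large and dense, and we have not shown a loss for geometric networks such as those simulated in [3]. We have also not modeled the delay of a distributed LP solver. The exact logarithmic factor in Corollary 4.1 remains open. So does the question of whether queue-weighted MWIS on the unpinned links attains the exponent $1/2$.

## Appendix: Proof of Theorem 4.1

We first construct the network and describe its LP optima. We then bound the number of ties, and finally follow the queues.

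### A. The Network

Let $d$ be a sufficiently large integer, and set

$$k=2^d,\qquad s=3d,\qquad h=24ks^2.$$

Since $\lceil2\log_2h\rceil\le s$, there is a graph $H$ on $h$ nodes whose cliques and independent sets have at most $s$ nodes [11]. The graph $G$ has three kinds of nodes.

1) For each $j\in\{0,1\}^d$, the *block* $B_j=\{j\}\times\mathcal V(H)$ induces a copy of $H$. For $j\ne j'$, the nodes $(j,v)$ and $(j',v')$ are adjacent exactly when $v\ne v'$. Let $B=\bigcup_jB_j$.

2) The set $Z$ is the disjoint union of groups $Z_{r,\beta}$ of $k$ nodes each, for $1\le r\le d$ and $\beta\in\{0,1\}$. Let $Z^j=\bigcup_rZ_{r,j_r}$. A node of $Z^j$ has no neighbor in $B_j$. A node of $Z\setminus Z^j$ is adjacent to all of $B_j$.

3) The set $U$ contains one node $u(z)$ for each $z\in Z$. Its nodes are adjacent to all of $B$. There are no edges inside $Z\cup U$.

Arrivals at $Z$ will break ties among the blocks. The nodes of $U$ will limit the influence of long queues in $Z$.

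The arrival rates at the three kinds of nodes are

$$\lambda_B=\frac{32s}{kh},\qquad\lambda_Z=\frac{3d^2}k,\qquad\lambda_U=\frac{10d^2}k.$$

The $h$ sets $\{0,1\}^d\times\{v\}$ are schedules that partition $B$, and $Z\cup U$ is a schedule. Hence $\lambda\in\rho\Lambda$ with $\rho=(32s+10d^2)/k$.

The graph has $n_d=216d^2k^2+4dk$ nodes. Given $n$, take the largest $d$ with $n_d\le n$, and add isolated nodes without arrivals. These affect neither optimization problem on the other nodes, and we ignore them. Now $d=\Theta(\log n)$ and $k=\Theta(\sqrt n/\log n)$, so $\rho=O(\log^3n/\sqrt n)$.

### B. Optimal Solutions of the Clique LP

*Lemma A.1:* Consider $k$ random subsets of a finite set. Suppose that each has at most $s$ elements and contains any given element with probability at most $1/(2ks)$. Then they can be coupled so that they are pairwise disjoint.

*Proof:* Suppose that some of the sets have been coupled. Let $X$ be their union and let $Y$ be the next set. By the union bound, $Y$ meets any fixed value of $X$ with probability less than $1/2$. Likewise, $X$ meets any fixed value of $Y$ with probability less than $1/2$.

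For a nonempty family $\mathcal X$ of values of $X$, let $\mathcal Y$ consist of the values of $Y$ that are disjoint from at least one member of $\mathcal X$. The first bound gives $\mathbb P(Y\in\mathcal Y)>1/2$. If $\mathbb P(X\in\mathcal X)>1/2$, the second gives $\mathbb P(Y\in\mathcal Y)=1$. In all cases, $\mathbb P(Y\in\mathcal Y)\ge\mathbb P(X\in\mathcal X)$.

This is Hall's condition. By the max-flow min-cut theorem, $X$ and $Y$ have a disjoint coupling. Draw the earlier sets from their conditional law given $X$, and continue by induction. ■

For weights $w\ge0$, let $\nu_j$ be the value of the clique LP on $B_j$ alone. Define

$$M_j=\nu_j+w(Z^j),\quad M_*=\max_jM_j,\quad M_U=w(U)+w(Z),\quad L=\max\{M_*,M_U\}.$$

*Lemma A.2:* Suppose that

$$L-w(Z)>2ks\max_{i\in B}w_i. \tag{8}$$

Then the clique LP of $G$ has value $L$, and every optimal $y$ satisfies the following.

1) If $M_j<L$, then $y=0$ on $B_j$.

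2) If $M_U<L$, then $y=0$ on $U$.

3) If $M_U>M_*$, then $y_z=1$ for every $z\in Z$ with $w_z>0$.

*Proof:* The schedule $Z\cup U$ has value $M_U$. An optimum on $B_j$, together with the value 1 on $Z^j$, is feasible and has value $M_j$. So the LP value is at least $L$.

For the reverse inequality, put $L_j=L-w(Z^j)$. Then $L_j\ge\nu_j$ and $L_j\ge L-w(Z)>0$. By LP duality, there are nonnegative multipliers on the cliques of $H$, with sum $\nu_j$, that cover each $v$ by at least $w_{(j,v)}$. Passing part of a multiplier to subcliques makes the covering exact. Adding the empty clique makes the sum $L_j$. After normalizing, we obtain a random clique $K_j$ of $H$ with

$$\mathbb P(v\in K_j)=w_{(j,v)}/L_j\le1/(2ks).$$

Use Lemma A.1 to make these cliques pairwise disjoint. The union of the sets $\hat K_j=\{j\}\times K_j$ is then a clique of $G$. Hence, for every feasible $y$, every $u\in U$ and every $z\in Z$,

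$$y_u+\sum_jy(\hat K_j)\le1,\qquad y_z+\sum_{j:\,z\notin Z^j}y(\hat K_j)\le1,\qquad\sum_jy(\hat K_j)\le1.$$

Sum these inequalities with multipliers $w_u$, $w_z$ and $L-M_U$, respectively. The result is

$$\sum_{i\in Z\cup U}w_iy_i+\sum_jL_j\,y(\hat K_j)\le L.$$

Taking expectations gives $w\cdot y\le L$.

Now let $y$ be optimal. If $M_j<L$, a small increase in the weight of a node $i\in B_j$ leaves $L$ unchanged and preserves (8). The LP value is then unchanged, which forces $y_i=0$. This proves Part 1, and the same argument proves Part 2. In Part 3, $y$ vanishes on $B$ by Part 1. All neighbors of $z$ lie in $B$, so optimality forces $y_z=1$. ■

### C. Ties

The next lemma adapts to sparse Bernoulli arrivals the injection used by Ta-Shma [16] to prove the isolation lemma of [15] (see also [17]).

*Lemma A.3:* Let $\Gamma_1,\dots,\Gamma_d$ be disjoint sets of $k$ nodes, all contained in $Z$ or all contained in $U$. Let $F$ and $F'$ be sets of arrival vectors for one slot. Suppose that, for $a\in F$, every vector obtained by changing one 0 to 1 in each $\Gamma_r$ belongs to $F'$. Then

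$$\mathbb P(F)\le3\,\mathbb P(F')+1/k.$$

*Proof:* Let $p$ be the arrival rate on these sets, and let $\mu=pk\in\{3d^2,10d^2\}$. Write $c_r=a(\Gamma_r)$, and call $a$ *typical* if $\sum_rc_r\le(d+1)\mu$. By the Chernoff bound, $a$ is atypical with probability at most $e^{-\mu/(3d)}\le e^{-d}\le1/k$.

For large $d$ we have $(d+1)\mu<k$. Distribute the probability of each typical $a\in F$ equally among its $\prod_r(k-c_r)$ modifications. A vector $a'\in F'$ with counts $c_r+1$ receives a share from at most $\prod_r(c_r+1)$ vectors. Each of these has probability at most $p^{-d}\,\mathbb P(a')$. The total received by $a'$, divided by $\mathbb P(a')$, is therefore at most

$$\prod_r\frac{c_r+1}{\mu}\ \prod_r\Big(1-\frac{c_r}k\Big)^{-1}\le\frac{(1+1/d+1/\mu)^d}{1-(d+1)p}.$$

Here we used typicality, the arithmetic-geometric mean inequality, and $\prod_r(1-c_r/k)\ge1-\sum_rc_r/k$. The right side tends to $e$ as $d\to\infty$, so it is at most 3 for large $d$. ■

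We prove both parts of the theorem together. In Part 1, set $\kappa=0$ and $w'(t)=w(t)$. In Part 2, set $f(q)=q$, $\kappa=1/2$, $y(t)=y^\epsilon(q(t))$ and $w'(t)=w(t)-\epsilon y(t)$. In both cases:

- $y(t)$ maximizes $w'(t)\cdot y$ over $P_{\rm clq}$. In Part 2, this is the first-order condition for (3).
- $0\le w'\le w$ and $\|w-w'\|_1\le\kappa$. Also, $w'_i>0$ whenever $q_i>0$.
- One additional packet raises the weight $w_i$ by more than $\kappa$.

Using the values computed from $w(t)$, define

$$N(t)=|\{j:M_j\ge M_*-\kappa\}|,$$
$$A(t)=\mathbf 1\{M_U\ge M_*-\kappa\},\qquad A'(t)=\mathbf 1\{M_U>M_*+\kappa\}.$$

Replacing $w$ by $w'$ lowers each of $M_j$, $M_*$, $M_U$ and $L$ by an amount in $[0,\kappa]$. Call slot $t$ *regular* if $w'(t)$ satisfies (8). Lemma A.2 gives the following facts about a regular slot.

- (R1) At most $sN(t)$ nodes of $B$ are served.
- (R2) If $A(t)=0$, no node of $U$ is served.
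- (R3) If $A'(t)=1$, every nonempty queue in $Z$ is served.

*Lemma A.4:* For $t\ge1$, conditionally on everything that precedes the arrivals $a(t)$,

$$\mathbb E[N(t)]\le4,\qquad\mathbb E[A(t)-3A'(t)]\le1/k.$$

*Proof:* Fix $j$ and take $\Gamma_r=Z_{r,j_r}$. One extra arrival in each of these groups raises $M_j-M_{j'}$ by more than $\kappa$ for every $j'\ne j$, because $Z^{j'}$ omits at least one of the groups. Lemma A.3 gives

$$\mathbb P(M_j\ge M_*-\kappa)\le3\,\mathbb P(M_j>M_{j'}\text{ for all }j'\ne j)+1/k.$$

The events on the right are disjoint for different $j$. Summing over $j$ proves the first bound.

For the second, take any $d$ disjoint $k$-subsets of $U$. The extra arrivals raise $M_U$ by more than $2\kappa$ and leave $M_*$ unchanged. So Lemma A.3 applies with $F=\{A(t)=1\}$ and $F'=\{A'(t)=1\}$. ■

### D. Growth of the Queues

Call a state *$T$-loaded* if

$$\max_{i\in B}q_i\le\frac{3T}2,\qquad\sum_{i\in B}q_i\ge\frac78khT,\qquad\max_{z\in Z}q_z\le\frac T2.$$

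*Lemma A.5:* There is a $T_0$, depending only on $d$, with the following property. If $T\ge T_0$ and $q(0)$ is $T$-loaded, then under any of the policies in Theorem 4.1, with probability at least $1/2$,

$$\sum_{i\in B}q_i(t)\ge\frac{kh}2(T+\lambda_Bt)\quad\text{for all }t\ge0.$$

*Proof:* Let $Q(t)=T+\lambda_Bt$. For $z\in Z$, let

$$X_z(\tau)=3a_z(\tau+1)-a_{u(z)}(\tau+1)+A(\tau)-3A'(\tau).$$

Center each of the sequences $a_i(\tau)$, $N(\tau)$ and $A(\tau)-3A'(\tau)$, for $\tau\ge1$, by its conditional mean. The partial sums are $n_d+2$ martingales with increments bounded by $k$. By Azuma's inequality, the probability that one of them ever exceeds $Q(t)/20$ in absolute value is at most

$$2(n_d+2)\sum_{t\ge1}\exp\Big(-\frac{Q(t)^2}{800k^2t}\Big).$$

Since $Q(t)^2/t\ge2T\lambda_B+\lambda_B^2t$, this is below $1/2$ for large $T$. We work on the complementary event, and take $T\ge2k$. For all $0\le t_0\le t$, $i\in B$ and $z\in Z$, we then have

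$$\Big|\sum_{\tau=1}^ta_i(\tau)-\lambda_Bt\Big|\le\frac{Q(t)}8,\qquad\sum_{\tau=0}^{t-1}N(\tau)\le4t+Q(t),\qquad\sum_{\tau=t_0}^{t-1}X_z(\tau)\le Q(t). \tag{9}$$

The second bound uses Lemma A.4 and $N(0)\le k$. In the third, the conditional means contribute at most $3\lambda_Z-\lambda_U+1/k\le0$ per slot. The martingale terms contribute at most $Q(t)/2$, and $A(0)-3A'(0)$ contributes at most 1.

We now show by induction that every slot is regular. Suppose that all slots before $t$ are regular, and write $Q=Q(t)$ and $W=f(2Q)$.

First consider $B$. By (9), $q_i(t)\le3T/2+\lambda_Bt+Q/8\le2Q$ for $i\in B$. By (R1), (9) and the identity $4s=kh\lambda_B/8$,

$$\sum_{i\in B}q_i(t)\ge kh\Big(\frac{7T}8+\lambda_Bt-\frac Q8\Big)-s(4t+Q)=\Big(\frac34kh-s\Big)Q\ge\frac{khQ}2. \tag{10}$$

Concavity gives $Wq_i(t)/(2Q)\le w_i\le W$ on $B$. Hence some block has weight at least $hW/4$. The constant vector $1/s$ is feasible on that block, so

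$$M_*\ge\frac{hW}{4s}=6ksW. \tag{11}$$

Next fix $z\in Z$ and write $u=u(z)$. Let $t_0$ be the last time in $[0,t]$ at which $q_z\le T/2$. Queues grow by at most 1 per slot and $T>2$, so $q_z(\tau)>0$ for $t_0\le\tau<t$. By (R2) and (R3), the quantity $3q_z-q_u$ increases by at most $X_z(\tau)$ in each of these slots. Thus (9) gives

$$3q_z(t)-q_u(t)\le3T/2+Q\le3Q.$$

It follows that $q_z(t)\le q_u(t)+Q$. Since $f$ is subadditive, $w_z\le w_u+W$. Summing over the $2dk\le ks$ nodes of $Z$,

$$w(Z)\le w(U)+ksW. \tag{12}$$

Combining $L\ge(M_U+M_*)/2$ with (11) and (12), we obtain

$$L-w(Z)\ge\frac{w(U)+M_*-w(Z)}2\ge\frac52ksW.$$

Passing from $w$ to $w'$ lowers the left side by at most $\kappa<W$, and it does not raise any weight. So $w'(t)$ satisfies (8), and slot $t$ is regular. This completes the induction, and (10) holds for all $t$. ■

It remains to treat arbitrary initial states. Fix $R$ and an integer $T\ge\max\{T_0,2R\}$. Consider any history that ends in a state with $\|q\|_\infty\le R$. With a fixed positive probability, each of the next $T$ slots brings a packet to every node of $B$ and none to $Z$. A schedule contains at most $ks\le kh/8$ nodes of $B$, so the resulting state is $T$-loaded. By Lemma A.5, the conditional probability of linear growth is therefore at least some $p_R>0$, uniformly over such histories. This proves the claim about positive probability.

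Finally, let $\mathcal D$ be the event that $\|q(t)\|_1\to\infty$. By Lévy's zero-one law, the conditional probability of $\mathcal D$ given the history up to time $t$ tends to 0 almost surely outside $\mathcal D$. But every path outside $\mathcal D$ has $\|q(t)\|_\infty\le R$ infinitely often for some integer $R$. At those times the conditional probability is at least $p_R$. Hence $\mathbb P(\mathcal D)=1$, which completes the proof of Theorem 4.1. ■
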